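# Theoretical Guarantees for Rotated Magnitude Pruning: The Mallat–Zeitouni Conjecture Holds up to One Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of basis for one-shot magnitude pruning of a real Gaussian vector with arbitrary covariance. Mallat and Zeitouni conjectured in 2000 that the Karhunen–Loève (KL) basis is optimal. We prove this up to one coefficient: the KL basis with $k+1$ retained coordinates has no larger mean squared error than any orthonormal basis with $k$. The result holds for every dimension, spectrum and sparsity level. At equal sparsity, the KL error is within a factor $6$ of the optimum, and within $1+O(1/k)$ for power-law spectra. The same bounds hold against every input-dependent selection rule with average budget $k$, and for that class both the single coefficient and the factor $6$ are best possible. The main tool is a moment inequality for order statistics of independent, non-identically distributed variables. We also prove the conjecture exactly for $k=n-1$. We do not settle its exact form for $2\le k\le n-2$.

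## 1 Introduction

Much of the inference cost of a neural network can be removed by discarding its smallest weights or activations. Koyuncu (2026) determines the resulting distortion for an isotropic weight vector, and leaves the comparison of different one-shot rules for future work. For an isotropic vector all bases are equivalent. For a correlated vector, the distortion depends strongly on the basis in which magnitudes are compared, and recent compression methods change basis before they sparsify (Ashkboos et al., 2024; Song et al., 2026). Which basis should they use?

If the retained coordinates are fixed in advance, the classical answer is the KL basis, which consists of the eigenvectors of the covariance. Magnitude pruning chooses the coordinates after seeing the vector. Mallat and Zeitouni (2011), in a note dating from 2000, conjectured that the KL basis is still optimal for Gaussian vectors. They proved this when one coordinate is retained. Litvak and Tikhomirov (2018) proved it up to an unspecified absolute factor in the error. Gao, Ji and Liu (2026) obtained a factor $1+O(k^{-1/2})$ in the retained energy. An energy bound says little about the error when most of the energy is retained, which is the usual situation in pruning.

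We show that the advantage of any basis over the KL basis is worth at most one coefficient. Our results are the following.

- **Static neurons.** The KL basis with $k+1$ coordinates is at least as accurate as every basis with $k$. At equal sparsity, we replace the Litvak–Tikhomirov factor by $6$ and the retained-energy factor by $1+1/k$. We obtain asymptotic optimality in relative error under a mild tail condition, and exact optimality for $k=n-1$.
- **Adaptive neurons.** The one-coefficient and factor-$6$ bounds hold against arbitrary gates, even when the number of active coordinates varies with the input. Neither bound can be improved in this setting.
- **Static networks.** In a wide layer with Gaussian rows, jointly optimizing the rotation, the mask and the surviving weights saves at most one weight per neuron over neuronwise magnitude pruning in the KL basis.

Sections 2, 3 and 4 present these results in turn, and Section 5 discusses their scope. The appendices contain the proofs and an account of related work.

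## 2 Static Neurons

Let $\mathbf w\sim\mathcal N(0,\Sigma)$ be a weight vector in $\mathbb R^n$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Sigma$. For an orthogonal matrix $U$, the local field is $\mathbf w^\top\mathbf x=(U\mathbf w)^\top(U\mathbf x)$, so we may prune $U\mathbf w$ in place of $\mathbf w$. Keeping its $k$ largest coordinates in magnitude gives the error
$$
\mathcal E_k(U)\triangleq\mathbb E\min_{|S|=k}\sum_{i\notin S}(U\mathbf w)_i^2 .
$$
Throughout, $k$ counts the *retained* coordinates. Let $\mathcal E_k^\star$ denote this error when $U\Sigma U^\top$ is diagonal. The Mallat–Zeitouni conjecture asserts that $\mathcal E_k(U)\ge\mathcal E_k^\star$.

**Theorem 2.1.** *For every covariance $\Sigma$, every orthogonal $U$ and every integer $0\le k\le n-1$,*
$$
\mathcal E_k(U)\ \ge\ \mathcal E_{k+1}^\star
\qquad\text{and}\qquad
\mathcal E_k(U)\ \ge\ \tfrac16\,\mathcal E_k^\star .
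$$

The difficulty is that the coordinates of $U\mathbf w$ are dependent, and dependence can lower the pruning error. An example of van Handel shows this already for $n=3$ and $k=2$ (Mallat and Zeitouni, 2011). The next theorem bounds how much any form of dependence can help.

**Theorem 2.2.** *Let $R_1,\dots,R_n$ be the absolute values of independent centered Gaussian variables with positive variances. Let $R_1',\dots,R_n'$ have the same marginal laws and an arbitrary joint law. Write $T_1\le\dots\le T_n$ and $T_1'\le\dots\le T_n'$ for the respective order statistics. For $1\le m\le n$ and $p>0$,*
$$
\mathbb E\sum_{j=1}^{m-1}T_j^2\le\mathbb E\sum_{j=1}^{m}(T_j')^2,
\qquad
\mathbb E\sum_{j=1}^{m}T_j^p\le\Gamma(2+p)\,\mathbb E\sum_{j=1}^{m}(T_j')^p .
$$
*No constant smaller than $\Gamma(2+p)$ works for all $n$ and $m$.*

The first inequality is the main technical result. A crossing argument reduces it to variables with distribution functions $o_iz/(1+o_iz)$. Let $z(u)$ be the level below which $u$ of these variables fall on average. We prove that
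$$
\mathbb E T_j^2\le z(j)\,z(j+1)
$$
for all choices of the $o_i$. The proof rests on concavity properties of the ratios between the densities of consecutive order statistics. Summing over $j$ then costs one index.

One coefficient is usually a small part of the total error. Let $\Lambda_h\triangleq\sum_{j>h}\lambda_j$.

**Corollary 2.3.** *Let $1\le k\le n-1$ and let $U$ be orthogonal. The retained energies satisfy*
$$
\operatorname{tr}\Sigma-\mathcal E_k(U)\le\Bigl(1+\frac1k\Bigr)\bigl(\operatorname{tr}\Sigma-\mathcal E_k^\star\bigr).
$$
*Moreover, for all integers $0\le h\le k<l<n$ with $\Lambda_l>0$,*
$$
\mathcal E_k^\star\le\left(1+\frac{2\Lambda_h}{(k+1-h)(1-k/l)^3\Lambda_l}\right)\mathcal E_k(U).\tag{1}
$$

For example, suppose that $\lambda_j\asymp j^{-a}$ with $a>1$, and that $n\ge4k$. Taking $h=\lfloor k/2\rfloor$ and $l=2k$ makes the factor in (1) equal to $1+O(1/k)$, uniformly in $n$.

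At a fixed pruning rate $q\in(0,1)$, take $k=n-\lceil qn\rceil$, $h=0$ and $l=n-\lfloor qn/2\rfloor$. The factor is then $1+O(1/n)$ whenever $\Lambda_l/\operatorname{tr}\Sigma$ stays bounded away from zero.

In the case $k=n-1$, which contains van Handel's example, no extra coefficient is needed.

**Proposition 2.4.** *For every $\Sigma$ and every orthogonal $U$, we have $\mathcal E_{n-1}(U)\ge\mathcal E_{n-1}^\star$.*

Together with the known case $k=1$, this settles the conjecture in dimension three.

## 3 Adaptive Neurons

We now allow the amount of computation to depend on the input. Let $\mathbf x\sim\mathcal N(0,\Sigma)$. A gate inspects $\mathbf x$, possibly uses its own randomness, and selects a set $S\subseteq\{1,\dots,n\}$ of any size. The neuron evaluates the partial field $\sum_{i\in S}(U\mathbf v)_i(U\mathbf x)_i$.

Suppose the weight vector $\mathbf v$ is independent of $(\mathbf x,S)$ and satisfies $\mathbb E\,\mathbf v\mathbf v^\top=I$. The mean squared difference between the full and partial fields is then $\mathbb E\sum_{i\notin S}(U\mathbf x)_i^2$. For a real budget $b\ge0$, define
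$$
\mathcal A_b\triangleq\inf\Bigl\{\mathbb E\sum_{i\notin S}(U\mathbf x)_i^2:\ U\text{ orthogonal},\ \mathbb E|S|\le b\Bigr\}.
$$
Here $U$ is deterministic, and neither the rotation nor the gate is charged to the budget.

**Theorem 3.1.** *For every $\Sigma$ and every integer $0\le k\le n-1$,*
$$
\max\bigl\{\mathcal E_{k+1}^\star,\ \tfrac16\mathcal E_k^\star\bigr\}\ \le\ \mathcal A_k\ \le\ \mathcal E_k^\star .
$$
*Both lower bounds are optimal, already for $\Sigma=I$. For each $c\in[0,1)$ there are $n,k$ with $\mathcal A_{k-c}<\mathcal E_k^\star$. For each $C<6$ there are $n,k$ with $C\mathcal A_k<\mathcal E_k^\star$.*

The theorem locates the optimal compute–error curve, over all bases and all gates, to within one multiplication. In particular, spending more on some inputs and less on others saves at most one multiplication on average over a fixed top-$k$ rule in the KL basis.

## 4 Static Networks

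Consider a layer $W\in\mathbb R^{N\times n}$ whose rows are independent $\mathcal N(0,\Sigma)$ vectors. A compression algorithm may fit the rotation to $W$, distribute the sparsity unevenly among neurons, and change the surviving weights. With an average of $k$ weights per neuron, the smallest error it can reach is
$$
\Delta_N\triangleq\min\Bigl\{\tfrac1N\|WU^\top-V\|_F^2:\ U\text{ orthogonal},\ V\text{ has at most }kN\text{ nonzero entries}\Bigr\}.
$$

**Corollary 4.1.** *Fix $\Sigma$ and $0\le k\le n-1$. Almost surely,*
$$
\mathcal E_{k+1}^\star\le\liminf_{N\to\infty}\Delta_N\le\limsup_{N\to\infty}\Delta_N\le\mathcal E_k^\star .
$$

The two ends are the limiting errors of neuronwise magnitude pruning in the KL basis, with $k+1$ and $k$ weights per neuron.

## 5 Conclusions

**Scope of the results.** Theorems 2.1 and 3.1 make no assumption on the dimension or the spectrum. They concern orthogonal changes of basis and Euclidean error. The one-coefficient bound also holds for some non-Gaussian sources, including rotations of vectors with independent Laplace components (Remark A.6). Corollary 4.1 concerns one layer whose number of neurons grows at fixed input dimension.

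**What remains open.** We have not proved $\mathcal E_k(U)\ge\mathcal E_k^\star$ for $2\le k\le n-2$. Any counterexample is erased by one additional KL coefficient. By Theorem 3.1, removing that coefficient requires an argument that distinguishes a fixed budget from an average one. The proof of Proposition 2.4 is such an argument for $k=n-1$.

## Appendix A. Proofs of Results on Static Neurons

### A.1 Notation and two auxiliary lemmas

Let $R_1,\dots,R_n$ be nonnegative random variables with distribution functions $F_i$ and order statistics $T_1\le\dots\le T_n$. Define
$$
M(z)\triangleq\#\{i:R_i\le z\},\qquad
\mu(z)\triangleq\sum_iF_i(z),\qquad
\Phi_m\triangleq\int_0^\infty(m-\mu(z))_+\,2z\,dz .
$$
Exactly $(m-M(z))_+$ of the variables $T_1,\dots,T_m$ exceed $z$. Hence
$$
\mathbb E\sum_{j\le m}T_j^p=\int_0^\infty\mathbb E(m-M(z))_+\,pz^{p-1}\,dz .\tag{2}
$$

In the Gaussian application, $R_i=\sqrt{\lambda_i}\,|Z_i|$, where $Z,Z_1,\dots,Z_n$ are independent standard normal variables. In that case $\mathcal E_k^\star=\mathbb E\sum_{j\le n-k}T_j^2$.

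**Lemma A.1.** *Let $X\sim\mathcal N(0,U\Sigma U^\top)$, and let $S$ be any random index set on the same probability space with $\mathbb E|S|\le k$. Then, for $R_i=\sqrt{\lambda_i}|Z_i|$,*
$$
\mathbb E\sum_{i\notin S}X_i^2\ge\Phi_{n-k}.
$$

*Proof.* For every $t\ge0$,
$$
X_i^2\,\mathbf 1\{i\notin S\}\ge\min(X_i^2,t^2)-t^2\,\mathbf 1\{i\in S\}.\tag{3}
$$
We have $\operatorname{Var}X_i=\sum_jQ_{ij}^2\lambda_j$ for an orthogonal matrix $Q$, and $(Q_{ij}^2)$ is doubly stochastic. The function $s\mapsto\mathbb E\min(sZ^2,t^2)$ is concave. Jensen's inequality therefore gives
$$
\sum_i\mathbb E\min(X_i^2,t^2)-kt^2\ \ge\ \sum_j\mathbb E\min(R_j^2,t^2)-kt^2\ =\ \int_0^t(n-k-\mu(z))\,2z\,dz.\tag{4}
$$
Since $\mu$ is nondecreasing, the supremum of the right side over $t$ is $\Phi_{n-k}$. ∎

**Lemma A.2.** *Let $a_i,b_i,r_i>0$ satisfy $(r_i-r_l)(b_i-b_l)\ge0$ for all $i,l$. Then*
$$
g(y)\triangleq\frac{\sum_ia_ir_i/(y+b_i)}{\sum_ia_i/(y+b_i)}
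$$
*is positive, bounded, nondecreasing and concave on $[0,\infty)$.*

*Proof.* Fix $y$. Choose an index $I$ with probabilities proportional to $a_i/(y+b_i)$, and put $r=r_I$ and $Y=1/(y+b_I)$. Then $g(y)=\mathbb Er$, so $g$ is positive and bounded. Differentiating the quotient gives
$$
g'(y)=-\operatorname{Cov}(r,Y),\qquad
g''(y)=2\operatorname{Cov}(r,Y^2)-2\,\mathbb EY\operatorname{Cov}(r,Y).
$$
The variables $r$ and $Y$ are oppositely ordered, so $g'(y)\ge0$.

Next, $g''(y)=2\,\mathbb E[r\,h(Y)]$, where $h(s)=s^2-s\,\mathbb EY-\operatorname{Var}Y$. Note that $\mathbb Eh(Y)=0$. The quadratic $h$ has exactly one positive root $s_0$. It is nonpositive on $(0,s_0]$ and positive afterwards.

By the opposite ordering, there is a constant $c$ such that $r\ge c$ on $\{Y\le s_0\}$ and $r\le c$ on $\{Y>s_0\}$. Thus $g''(y)=2\,\mathbb E[(r-c)h(Y)]\le0$. ∎

### A.2 A moment inequality for order statistics

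**Lemma A.3.** *Let the $R_i$ be independent with $F_i(z)=o_iz/(1+o_iz)$, where $o_i>0$. Let $z(\cdot):[0,n)\to[0,\infty)$ be the inverse of $\mu$. For $1\le j\le n-2$,*
$$
\mathbb ET_j^2\ \le\ z(j)\,z(j+1)\ \le\ \int_j^{j+1}z(u)^2\,du .
$$

*Proof.* There are five steps. In Steps 1–3 the index $j$ ranges over $1,\dots,n-1$, except that statements involving $\rho_{j+1}$ require $j\le n-2$.

**Step 1: Ratios of densities.** Let $G(z)=\prod_i(1+o_iz)$. Let $e_s$ be the elementary symmetric polynomial of degree $s$ in $o_1,\dots,o_n$, and let $e_s^{(i)}$ be the same polynomial with $o_i$ omitted.

The probability that exactly $s$ of the variables other than $R_i$ are at most $z$ equals $e_s^{(i)}z^s(1+o_iz)/G(z)$. Also, $F_i'(z)=o_i/(1+o_iz)^2$. So for $1\le s\le n$, the density of $T_s$ is
$$
f_s(z)=\frac{z^{s-1}K_s(z)}{G(z)},\qquad
K_s(z)\triangleq\sum_i\frac{o_i\,e_{s-1}^{(i)}}{1+o_iz}.
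$$
Put $\rho_j\triangleq K_j/K_{j+1}$. Then $zf_j(z)=\rho_j(z)f_{j+1}(z)$, which gives
$$
\mathbb ET_j=\mathbb E\rho_j(T_{j+1}),\qquad
\mathbb E\frac1{T_{j+1}}=\mathbb E\frac1{\rho_j(T_j)},\qquad
\mathbb ET_j^2=\mathbb E(\rho_j\rho_{j+1})(T_{j+2}).\tag{5}
$$

We have $\mathbb P(M(z)=j)=e_jz^j/G(z)$ and $zG'(z)/G(z)=\mu(z)$. Therefore
$$
f_j(z)-f_{j+1}(z)=\frac{d}{dz}\,\mathbb P(M(z)=j)=\frac{j-\mu(z)}{z}\,\mathbb P(M(z)=j).
$$
The two densities agree at $z(j)$, and so
$$
\rho_j(z(j))=z(j).\tag{6}
$$

**Step 2: Concavity.** Fix $i\ne l$. Let $c_s$ be the elementary symmetric polynomial with both $o_i$ and $o_l$ omitted, and set $c_s=0$ outside $0\le s\le n-2$. From $e_s^{(i)}=c_s+o_lc_{s-1}$ we obtain
$$
e_{j-1}^{(i)}e_j^{(l)}-e_{j-1}^{(l)}e_j^{(i)}=(o_i-o_l)\,(c_{j-1}^2-c_{j-2}c_j).
$$
The last factor is nonnegative by Newton's inequalities. Thus the ratios $e_{j-1}^{(i)}/e_j^{(i)}$ are ordered like the $o_i$. Multiplying two consecutive ratios shows the same for $e_{j-1}^{(i)}/e_{j+1}^{(i)}$.

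Lemma A.2 now applies to three functions, with the following parameters.

| $g(y)$ | $a_i$ | $b_i$ | $r_i$ |
|---|---|---|---|
| $\rho_j(1/y)$ | $o_ie_j^{(i)}$ | $o_i$ | $e_{j-1}^{(i)}/e_j^{(i)}$ |
| $1/\rho_j(y)$ | $e_{j-1}^{(i)}$ | $1/o_i$ | $e_j^{(i)}/e_{j-1}^{(i)}$ |
| $(\rho_j\rho_{j+1})(1/y)$ | $o_ie_{j+1}^{(i)}$ | $o_i$ | $e_{j-1}^{(i)}/e_{j+1}^{(i)}$ |

Each function, extended continuously to $y=0$, is positive, bounded, nondecreasing and concave. In particular, $\rho_j$ is nonincreasing and all expectations in (5) are finite.

**Step 3: First moments.** Define
$$
\alpha=\frac{\mathbb ET_j}{z(j)},\qquad
\beta=z(j)\,\mathbb E\frac1{T_{j+1}},\qquad
g_1(y)=\frac{\rho_j(z(j)/y)}{z(j)},\qquad
g_2(y)=\frac{z(j)}{\rho_j(z(j)y)}.
$$
By (5), Step 2 and Jensen's inequality,
$$
\alpha\le g_1(\beta),\qquad\beta\le g_2(\alpha).
$$
Both functions are nondecreasing, concave and positive at zero. By (6), both equal $1$ at $y=1$. Each therefore satisfies $g(y)\le1$ for $y\le1$, and $g(y)<y$ for $y>1$.

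Suppose that $\beta>1$. Then $\beta\le g_2(\alpha)$ forces $\alpha>1$, and we obtain the contradiction
$$
\alpha\le g_1(\beta)<\beta\le g_2(\alpha)<\alpha .
$$
Hence
$$
\mathbb E\frac1{T_{j+1}}\le\frac1{z(j)},\qquad1\le j\le n-1.\tag{7}
$$

**Step 4: Second moments.** Let $j\le n-2$. Apply Jensen's inequality to the third function of Step 2 and the variable $1/T_{j+2}$. By (5), and by (7) with $j+1$ in place of $j$,
$$
\mathbb ET_j^2\le\rho_j(z(j+1))\,\rho_{j+1}(z(j+1)).
$$
By (6), the second factor equals $z(j+1)$. Since $\rho_j$ is nonincreasing, the first factor is at most $\rho_j(z(j))=z(j)$. This proves the first inequality of the lemma.

**Step 5: The integral.** Put $a=z(j)$ and $b=z(j+1)$. The function $z^2\mu'(z)=\sum_io_iz^2/(1+o_iz)^2$ is increasing, and $z^{-2}$ is decreasing. Chebyshev's integral inequality gives
$$
1=\int_a^b\mu'(z)\,dz\le\frac1{b-a}\int_a^bz^2\mu'(z)\,dz\int_a^b\frac{dz}{z^2}=\frac1{ab}\int_j^{j+1}z(u)^2\,du .
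$$
This is the second inequality. ∎

### A.3 Two comparison inequalities

**Proposition A.4.** *Let the $R_i$ be independent. Suppose that each $F_i$ is continuous, that $F_i(0)=0$, that $0<F_i<1$ on $(0,\infty)$, and that*
$$
z\mapsto\frac{F_i(z)}{z\,(1-F_i(z))}\quad\text{is nondecreasing.}\tag{8}
$$
*Then $\mathbb E\sum_{j\le m-1}T_j^2\le\Phi_m$ for $1\le m\le n$.*

*Proof.* The case $m=n$ is immediate, because $\Phi_n=\sum_i\mathbb ER_i^2$. Let $m\le n-1$, and rescale all variables by a common factor so that $\mu(1)=m$. Then $\Phi_m$ is finite.

By (2), we must show that $\int_0^\infty H(z)\,2z\,dz\ge0$, where
$$
H(z)\triangleq(m-\mu(z))_+-\mathbb E(m-1-M(z))_+
=\begin{cases}
1-\mathbb E(M(z)-m+1)_+,&z\le1,\\
-\mathbb E(m-1-M(z))_+,&z\ge1.
\end{cases}
$$

Set $o_i=F_i(1)/(1-F_i(1))$ and $\widetilde F_i(z)=o_iz/(1+o_iz)$. We use tildes for quantities associated with independent variables having these distribution functions. Since $\widetilde\mu(1)=m$, the same formula holds for $\widetilde H$.

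By (8), $F_i\le\widetilde F_i$ on $(0,1]$ and $F_i\ge\widetilde F_i$ on $[1,\infty)$. So $M(z)$ is stochastically smaller than $\widetilde M(z)$ for $z\le1$, and stochastically larger for $z\ge1$. In both ranges, $H(z)\ge\widetilde H(z)$.

It remains to treat the comparison variables. Since $m-1\le n-2$, Lemma A.3 gives
$$
\mathbb E\sum_{j\le m-1}\widetilde T_j^{\,2}\le\int_1^m\widetilde z(u)^2\,du\le\int_0^m\widetilde z(u)^2\,du=\widetilde\Phi_m .
$$
The last equality is Fubini's theorem. Thus $\int_0^\infty\widetilde H(z)\,2z\,dz\ge0$, as required. ∎

**Proposition A.5.** *Let the $R_i$ be independent, with $1-e^{-\alpha_iz}\le F_i(z)\le\alpha_iz$ for all $z\ge0$ and some $\alpha_i>0$. For $1\le m\le n$ and $p>0$,*
$$
\mathbb E\sum_{j\le m}T_j^p\le\Gamma(2+p)\int_0^\infty(m-\mu(z))_+\,pz^{p-1}\,dz .
$$

*Proof.* Fix $z>0$, put $a_i=\alpha_iz$, and define
$$
\psi(\xi)=m\xi-\sum_i\min(a_i,\xi),\qquad\xi\ge0.
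$$
This function is convex, equals $(m-n)\xi\le0$ near zero, and tends to infinity. Let $c>0$ be its largest zero. Put $B=\{i:a_i>c\}$ and $r=m-|B|$.

The equation $\psi(c)=0$ says that $\sum_{i\notin B}a_i=rc$. In particular, $r\ge0$. For $\xi\ge c$ we have $\psi(\xi)=r(\xi-c)+\sum_{i\in B}(\xi-a_i)_+$. Hence
$$
\int_0^\infty e^{-\xi}\psi(\xi)_+\,d\xi=re^{-c}+\sum_{i\in B}e^{-a_i}.\tag{9}
$$

Let $I_i$ be independent Bernoulli variables with means $1-e^{-a_i}$. The count $M(z)$ stochastically dominates $\sum_iI_i$, so
$$
\mathbb E(m-M(z))_+\le\sum_{i\in B}e^{-a_i}+\mathbb E\Bigl(r-\sum_{i\notin B}I_i\Bigr)_+ .\tag{10}
$$

We claim that the last expectation is at most $re^{-c}$. Suppose two parameters $a_i,a_l$ lie in $(0,c)$. Move them apart, keeping their sum fixed, until one reaches $0$ or $c$. This leaves $\mathbb P(I_i+I_l=0)=e^{-a_i-a_l}$ unchanged. By convexity of the exponential, it decreases
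$$
\mathbb P(I_i+I_l=2)=1-e^{-a_i}-e^{-a_l}+e^{-a_i-a_l}.
$$
So $I_i+I_l$ decreases stochastically, and the expectation can only increase.

After finitely many moves, at most one parameter lies in $(0,c)$. The parameters outside $B$ still sum to $rc$, so exactly $r$ of them equal $c$ and the rest vanish. The expectation is then $re^{-c}$, which proves the claim.

Combining (9), (10) and $F_i(s)\le\min(\alpha_is,1)$ gives
$$
\mathbb E(m-M(z))_+\le\int_0^\infty e^{-\xi}\psi(\xi)_+\,d\xi\le\int_0^\infty\xi e^{-\xi}\,\bigl(m-\mu(z/\xi)\bigr)_+\,d\xi .
$$
Multiply by $pz^{p-1}$, integrate over $z$, and substitute $z=\xi s$. The result follows from (2) and $\int_0^\infty\xi^{1+p}e^{-\xi}d\xi=\Gamma(2+p)$. ∎

### A.4 Proofs of Theorems 2.1 and 2.2

We first check the hypotheses of Propositions A.4 and A.5 for $|Z|$. Let $L(z)=-\log\mathbb P(|Z|>z)$. The Gaussian tail is log-concave, so $L$ is convex and increasing. It satisfies $L(0)=0$ and $L'(0)=\alpha_0\triangleq\sqrt{2/\pi}$.

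The odds $F/(1-F)=e^L-1$ are convex and vanish at zero, which gives (8). Convexity also gives $L(z)\ge\alpha_0z$, and the density of $|Z|$ is at most $\alpha_0$. Hence $1-e^{-\alpha_0z}\le F(z)\le\alpha_0z$. Both sets of hypotheses are preserved under scaling.

*Proof of Theorem 2.1.* Put $m=n-k$. If all $\lambda_i$ are positive, Propositions A.4 and A.5, the latter with $p=2$, give
$$
\mathcal E_{k+1}^\star\le\Phi_{n-k},\qquad\mathcal E_k^\star\le6\,\Phi_{n-k}.\tag{11}
$$
The errors $\mathcal E_k^\star$ are $1$-Lipschitz in $\lambda$ for the $\ell_1$ norm. So is $\Phi_{n-k}$, being the supremum over $t$ of the middle expression in (4). Thus (11) also holds when some eigenvalues vanish.

Now apply Lemma A.1 with $S$ the set of the $k$ largest coordinates of $U\mathbf w$ in magnitude. ∎

*Proof of Theorem 2.2.* By (2) and Jensen's inequality,
$$
\mathbb E\sum_{j\le m}(T_j')^p\ge\int_0^\infty(m-\mu(z))_+\,pz^{p-1}\,dz .
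$$
The two inequalities follow from Propositions A.4 and A.5.

For optimality, take $m=1$ and unit variances, and let $n\to\infty$. The variable $\alpha_0nT_1$ converges in law to a standard exponential variable. By Fatou's lemma, $\liminf\mathbb E(\alpha_0nT_1)^p\ge\Gamma(1+p)$.

Let $V$ be uniform on $[0,1]$, and set $R_i'=F^{-1}((V+i/n)\bmod1)$. Then $F(T_1')$ is uniform on $[0,1/n]$, so $\mathbb E(\alpha_0nT_1')^p\to1/(1+p)$. Any valid constant is therefore at least $(1+p)\Gamma(1+p)=\Gamma(2+p)$. ∎

**Remark A.6.** Suppose $\mathbf w$ is a rotation of a vector whose components are independent Gaussian scale mixtures. Inequality (4) remains true, with $R_j$ the absolute values of these components, as one sees by conditioning on the scales. If the $R_j$ satisfy the hypotheses of Proposition A.4, the one-coefficient bound follows for the basis of independent components. Laplace components qualify: they are Gaussian scale mixtures, and their absolute values are exponential.

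### A.5 Proof of Corollary 2.3

Let $s_j$ be the expectation of the $j$th largest squared KL coordinate. Then $s_1\ge\dots\ge s_n$ and $\mathcal E_k^\star=\sum_{j>k}s_j$. By Theorem 2.1,
$$
\mathcal E_k^\star-\mathcal E_k(U)\le s_{k+1}.\tag{12}
$$
The first claim follows from $s_{k+1}\le(s_1+\dots+s_k)/k$.

Keeping the first $h$ KL coordinates has error $\Lambda_h$, so
$$
(k+1-h)\,s_{k+1}\le\mathcal E_h^\star\le\Lambda_h.\tag{13}
$$

Next, put $\eta=1-k/l$. The retention probabilities of the coordinates of $U\mathbf w$ sum to $k$. So at least $n-l$ coordinates are each pruned with probability at least $\eta$. By Schur's majorization theorem for the diagonal of a symmetric matrix, their variances sum to at least $\Lambda_l$.

The $u$-quantile of $|Z|$ is at least $u/\alpha_0$. Thus every event $A$ of probability at least $\eta$ satisfies
$$
\mathbb E[Z^2\mathbf 1_A]\ge\int_0^\eta\frac{u^2}{\alpha_0^2}\,du=\frac{\pi\eta^3}6\ge\frac{\eta^3}2 .
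$$
It follows that $\mathcal E_k(U)\ge\eta^3\Lambda_l/2$. Together with (12) and (13), this proves (1). ∎

### A.6 Proof of Proposition 2.4

If $\Sigma$ is singular, then $\mathcal E_{n-1}^\star=0$ and there is nothing to prove. Otherwise, let $X=U\mathbf w$ and $d_i^2=\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1})$.

Among Gaussian variables with a given variance, the centered one gives the most mass to $[-z,z]$. Conditioning successively on the coordinates yields
$$
\mathbb P\bigl(\min_i|X_i|>z\bigr)\ge\prod_i\mathbb P(d_i|Z|>z)=\exp\Bigl(-\sum_iL(z/d_i)\Bigr).
$$

The Cholesky factor of $U\Sigma U^\top$ has eigenvalues $d_i$ and singular values $\sqrt{\lambda_i}$. Weyl's theorem (1949) states that, for an invertible matrix, the logarithms of the moduli of the eigenvalues are majorized by the logarithms of the singular values.

The function $s\mapsto L(ze^{-s})$ is convex, because $L$ is convex and increasing. Karamata's inequality gives $\sum_iL(z/d_i)\le\sum_iL(z/\sqrt{\lambda_i})$. Hence
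$$
\mathbb P\bigl(\min_i|X_i|>z\bigr)\ge\mathbb P\bigl(\min_i\sqrt{\lambda_i}|Z_i|>z\bigr).
$$
Integrating against $2z\,dz$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

The upper bound is attained by the top-$k$ rule in the KL basis. The lower bounds follow from Lemma A.1 and (11).

For optimality, let $\Sigma=I$, fix an integer $j\ge1$, and let $n\to\infty$. For fixed $z$, the count $M(z/(\alpha_0n))$ converges in law to a Poisson variable with mean $z$. The $i$th arrival time of a unit-rate Poisson process has second moment $i(i+1)$. By (2) and Fatou's lemma,
$$
\liminf_{n\to\infty}\alpha_0^2n^2\,\mathcal E_{n-j}^\star\ge\sum_{i=1}^ji(i+1)=\frac{j(j+1)(j+2)}3.\tag{14}
$$

Now fix a real $u>0$, and choose $t$ with $\mathbb P(|Z|\le t)=u/n$. The gate $S=\{i:|x_i|>t\}$ has $\mathbb E|S|=n-u$. Its error is $n\,\mathbb E[Z^2\mathbf 1\{|Z|\le t\}]\sim n\alpha_0t^3/3$, and $t\sim u/(\alpha_0n)$. Therefore
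$$
\limsup_{n\to\infty}\alpha_0^2n^2\,\mathcal A_{n-u}\le\frac{u^3}3.\tag{15}
$$

Given $c\in[0,1)$, choose $j$ so large that $(j+c)^3<j(j+1)(j+2)$, and take $u=j+c$. Then (14) and (15) give $\mathcal A_{k-c}<\mathcal E_k^\star$ for $k=n-j$ and all large $n$.

Taking $u=j=1$ gives $\liminf\mathcal E_{n-1}^\star/\mathcal A_{n-1}\ge6$. ∎

## Appendix C. Proof of Corollary 4.1

The upper bound follows from the strong law of large numbers, applied to neuronwise magnitude pruning in the KL basis.

For the lower bound, let $\mathbf w_1,\dots,\mathbf w_N$ be the rows of $W$, and fix $t\ge0$. Applying (3) to each entry shows that every admissible pair $(U,V)$ satisfies
$$
\frac1N\|WU^\top-V\|_F^2\ge\frac1N\sum_{r=1}^N\sum_{i=1}^n\min\bigl((U\mathbf w_r)_i^2,t^2\bigr)-kt^2 .
$$
The inner sum is bounded and continuous in $U$, and the orthogonal group is compact. By the uniform strong law of large numbers, the right side converges almost surely to its expectation, uniformly in $U$.

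By (4), this expectation is at least $\int_0^t(n-k-\mu(z))\,2z\,dz$ for every $U$. Taking the supremum over rational $t$ gives $\liminf\Delta_N\ge\Phi_{n-k}$ almost surely. Now apply (11). ∎

## Appendix D. Related Work

**The Mallat–Zeitouni problem.** Mallat and Zeitouni (2011) settled $k=1$ using Šidák's inequality and majorization. Gordon et al. (2005) proved the second inequality of Theorem 2.2 for $m=1$. Litvak and Tikhomirov (2018, Theorem 1.2) proved it for all $m$ with constant $6(Cp)^p$, and Theorem 2.2 identifies the optimal constant. Our lower bound on $\mathcal E_k(U)$ in Appendix A.5 follows the idea of their Proposition 7.1. To our knowledge, Gao, Ji and Liu (2026) were the first to treat the problem through a deterministic threshold and a correlation gap, and Lemma A.1 is a relaxation of that type. The new ingredient here is the sharp bound on the gap in units of coefficients, which comes from Lemma A.3. Kunisky (2026) studies related extremal questions for Gaussian minima and lists the conjecture as open.

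**Order statistics and comparison methods.** Comparing distributions that cross at a prescribed point is standard in reliability theory (Barlow and Proschan, 1975). The variables of Lemma A.3 are the ranking variables of Pareto sampling (Rosén, 1997). The separation of large and small parameters in Proposition A.5 resembles the partition lemma that Litvak and Tikhomirov attribute to Gordon, Litvak, Schütt and Werner. It is also the separation used in preemptive scheduling (McNaughton, 1959).

**Pruning after a change of basis.** Koyuncu (2026) gives concentration results for magnitude pruning of isotropic weights, where the basis plays no role. SliceGPT (Ashkboos et al., 2024) and WUSPruner (Tang et al., 2026) transform a layer and then delete a fixed set of coordinates. RoShift (Song et al., 2026) uses rotations built from second moments for activation sparsity. In the Gaussian model with Euclidean error, our results show that the covariance alone determines a rotation that is optimal to within one coefficient.
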